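# Bayesian Student's *t* linear regression with unknown degrees of freedom: collapse with one outlier, breakdown with three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness theory of Bayesian Student's *t* linear regression takes the degrees of freedom $\nu$ as fixed and requires the proportion of outliers to be below $1/(\nu+1)$. As this proportion is unknown, it is natural to give $\nu$ a prior distribution. We characterize what then happens as outliers move away from the bulk of the data. If the prior allows arbitrarily small $\nu$, as exponential and gamma priors do, the posterior converges whatever the proportion of outliers. However, even with a single outlier, the limiting distribution of the coefficients is discrete: it is carried, with explicit weights, by the hyperplanes interpolating $p$ non-outliers, $p$ being the number of coefficients. In large samples, this limit has a cube-root rate and its credible intervals have coverage tending to zero. We also show that exactly three contaminated responses are needed to break the posterior down, however large the sample. Bounding $\nu$ away from zero restores the known behaviour.

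## 1 Introduction

Student's *t* errors are the standard Bayesian protection against outliers, and their degrees of freedom $\nu$ are often learned from the data. A small example shows an unexpected consequence of this practice. Consider a location–scale model and the observations $-1,0,1,\omega$. Give the location $\beta$ the prior $\mathcal N(0,\sigma^2)$, give $\sigma^2$ the inverse-gamma prior with both parameters equal to $1/2$, and give $\nu$ an exponential prior. Theorem 1 below shows that, as $\omega\to\infty$, the posterior of $\beta$ converges to
$$\tfrac16\delta_{-1}+\tfrac23\delta_0+\tfrac16\delta_1 .$$
With any fixed $\nu<3$, the limit would instead have a smooth density.

Limits of this kind are the subject of the theory of *resolution of conflict* (O'Hagan and Pericchi, 2012). With log-regularly varying errors, outliers are wholly rejected (Desgagné, 2015; Gagnon et al., 2020; Hamura et al., 2022). With Student's errors and fixed $\nu$, each outlier leaves a factor $\sigma^\nu$ in the limiting posterior (Gagnon and Hayashi, 2023). Gagnon (2025) extends this to regularly varying errors under light-tailed priors, requiring only that the proportion of outliers be below $1/(\nu+1)$. Both the factor and the restriction disappear as $\nu\to0$. This raises the question that we study: *does a prior on $\nu$ give whole robustness against any number of outliers?*

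Priors on $\nu$ are proposed by Geweke (1993), Fonseca et al. (2008) and Juárez and Steel (2010), and estimators of $\nu$ are compared numerically by Ng et al. (2026). Two warnings are known. Lucas (1997) shows that estimating $\nu$ by maximum likelihood leads to an unbounded influence function. Fernández and Steel (1999) show that exact fits make the likelihood unbounded when $\nu$ is small. To our knowledge, neither the limiting posterior nor its breakdown point has been determined.

We determine both, and we obtain the large-sample behaviour of the limit. The criterion that emerges is the product of the absolute residuals. In the location model, its minimizer is the *mode-myriad* of Gonzalez and Arce (2001). Our analysis of this criterion follows the cube-root theory of Chernoff (1964) and Kim and Pollard (1990). The closest result to that part of the paper is by Han et al. (2026), who find a Gaussian-process limit and vanishing coverage, at a different rate, for a quantile regression model whose error density is unbounded. Here the error densities are smooth and bounded, and the singularity is created by the outlier.

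Section 2 gives the model and Section 3 the results. The first theorem is proved in Section 4, and Section 5 concludes. The remaining proofs are in the appendices.

One remark on interpretation is needed. With one outlier and the usual priors, $\nu$ is of order $n/\log\omega$, and the atoms outweigh the rest of the space only through powers of $\log(1/\nu)$. Convergence is therefore very slow. Our results settle which robustness properties the model has, but they are not numerical approximations for outliers of moderate size.

## 2 Context, model and assumptions

The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$. The model is $y_i=x_i^T\beta+\sigma\varepsilon_i$, where, given the parameters, the errors are independent with density
$$f_\nu(z)=\frac{c_\nu}{\sqrt\nu}\Big(1+\frac{z^2}{\nu}\Big)^{-(1+\nu)/2},\qquad c_\nu=\frac{\Gamma((\nu+1)/2)}{\Gamma(1/2)\,\Gamma(\nu/2)}.$$
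Note that $c_\nu\sim\nu/2$ as $\nu\to0$. We write $r_i=r_i(\beta)=y_i-x_i^T\beta$. We will need bounds that are uniform in $\nu$.

**Proposition 1.** *For $0<\alpha\le\nu$ and $z\in\mathbb R$,*
$$|z|f_\nu(z)\le1\qquad\text{and}\qquad f_\nu(z)\le\Big(1+\frac{z^2}{1+\alpha}\Big)^{-(1+\alpha)/2}.$$

*Proof.* The first bound holds for every symmetric unimodal density. Next, $f_\nu(0)=\mathbb E[\sqrt G]/\sqrt{2\pi}\le1$, where $G$ is a gamma variable with mean 1. Finally, Bernoulli's inequality gives $(1+z^2/\nu)^{(1+\nu)/(1+\alpha)}\ge1+z^2/(1+\alpha)$. ∎

A priori, $\nu$ has distribution $H$ and is independent of $(\beta,\sigma)$, which has density $\pi$.

**Assumption 1.** $H$ is a probability distribution on $(0,\infty)$ with $H((0,\epsilon))>0$ for all $\epsilon>0$.

The usual choices have a density satisfying
$$h(\nu)\sim h_0\nu^{\gamma-1}\quad\text{as }\nu\to0,\qquad h_0,\gamma>0.\tag{1}$$
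For the other parameters, put $\langle\beta\rangle=1+\|\beta\|$ and $\rho=1+\langle\beta\rangle/\sigma$.

**Assumption 2.** The density $\pi$ is continuous and positive. There is $\kappa\in(0,1]$ such that, for every $N\ge0$,
$$\pi(\beta,\sigma)\le C_N\,\rho^{-N}\langle\beta\rangle^{-p-2\kappa}(1+\sigma)^{-1-2\kappa}.$$

The marginal prior density $\pi(\beta)$ is then continuous and positive too.

**Proposition 2.** *Assumption 2 holds for the conjugate prior, under which $\beta\mid\sigma\sim\mathcal N(0,\sigma^2I_p)$ and $\sigma^2$ is inverse-gamma. It also holds for independent normal or Laplace coefficients with an independent inverse-gamma or log-normal $\sigma^2$.*

*Proof.* With shape parameter $a$, the conjugate density is at most $C\sigma^{-p-1-2a}e^{-c(\rho-1)^2}$. Since $\sigma\rho=\sigma+\langle\beta\rangle$,
$$\sigma^{-p-1-2a}\le\rho^{p+1+2a}\langle\beta\rangle^{-p-a}(1+\sigma)^{-1-a},$$
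and the exponential absorbs every power of $\rho$. For the independent priors, use $\rho\le\langle\beta\rangle(1+1/\sigma)$. ∎

## 3 Robustness characterization results

Let $O\neq\emptyset$ be the index set of the outliers and let $m=|O^c|$. The design and the non-outlying responses are fixed, while
$$\omega:=\min_{i\in O}|y_i|\to\infty,\qquad \max_{i\in O}|y_i|\le\omega^d\ \text{ for some constant }d.\tag{2}$$
This includes the paths $|y_i|=a_i+b_i\omega$ of Gagnon (2025).

**Assumption 3.** The vectors $x_i$, $i\in O^c$, span $\mathbb R^p$. For every $\beta$, the family $(x_i: i\in O^c,\ r_i(\beta)=0)$ is linearly independent.

The second condition holds for Lebesgue-almost all responses, whatever the design. The number of outliers is unrestricted.

Let $\mathcal J$ be the collection of $p$-subsets $J\subseteq O^c$ for which the matrix $X_J$ with rows $x_i^T$, $i\in J$, is invertible. For $J\in\mathcal J$, define the *elemental fit* $\beta_J=X_J^{-1}y_J$ and
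$$v_J=\frac1{|\det X_J|\prod_{i\in O^c\setminus J}|r_i(\beta_J)|},\qquad W=\sum_{J\in\mathcal J}v_J\,\pi(\beta_J).$$
The limiting posterior will be
$$\Pi_*(d\beta,d\sigma)=\frac1W\sum_{J\in\mathcal J}v_J\,\delta_{\beta_J}(d\beta)\,\pi(\beta_J,\sigma)\,d\sigma .$$
Finally, put $Y_i=\max(1,|y_i|)$, $L=\sum_{i\in O}\log Y_i$, $\ell(\nu)=\log(1/\nu)$ and
$$A(L)=\int_{(0,1/2)}(\nu/2)^n\,\ell(\nu)^p\,e^{-\nu L}\,H(d\nu).\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3 and in the regime (2):*

*(a) the marginal density of the data is asymptotic to $W A(L)/\prod_{i\in O}|y_i|$;*

*(b) the posterior of $(\beta,\sigma,\nu)$ converges weakly to $\Pi_*\otimes\delta_0$;*

*(c) if (1) holds, then $A(L)\sim h_02^{-n}\Gamma(n+\gamma)L^{-n-\gamma}(\log L)^p$, and the posterior of $L\nu$ converges to the gamma distribution with shape $n+\gamma$ and scale 1.*

The limit $\Pi_*$ depends neither on $H$ nor on the number, signs or covariates of the outliers. Yet it is singular with respect to the posterior based on the non-outliers alone, so whole robustness fails. Moreover, given $\beta$, the scale $\sigma$ reverts to its conditional prior.

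Conditions for convergence along paths such as (2) are commonly read as indicating the breakdown point. Read in that way, Theorem 1 suggests a breakdown point close to 1. The next result shows that, when responses are replaced by arbitrary values, it is exactly $3/n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $n\ge p+2$. Suppose that any $p$ of the $x_i$ are linearly independent and that no $\beta$ fits $p+1$ of the original data points exactly.*

*(a) The posteriors of $\beta$ obtained by replacing at most two responses by arbitrary numbers form a tight family.*

*(b) For all but finitely many $t\in\mathbb R$, there is $t'$ such that, with $y_1=t$, $y_2=t'$ and $y_3\to\infty$, the posterior of $x_1^T\beta$ converges to $\delta_t$.*

In (b), the first two responses create a hyperplane through $p+1$ points. The third drives $\nu$ to zero, at which point this one coincidence outweighs all the other data.

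We now ask whether $\Pi_*$ is useful for inference when the non-outliers are numerous. The limit $m\to\infty$ is taken after the limit $\omega\to\infty$.

**Assumption 4.** The non-outliers are independent copies of $(x,x^T\beta_0+e)$. The vector $x$ is bounded and $\Sigma=\mathbb E[xx^T]$ is invertible. The error $e$ is independent of $x$ and $\mathbb E\log^2(1+|e|)<\infty$. Its density $g$ is symmetric, continuously differentiable and non-increasing on $(0,\infty)$, with $|g'(z)|\le C|z|$.

This covers normal errors, as well as the well-specified case of Student's errors. Let $\mathbb G$ be a continuous centred Gaussian process on $\mathbb R^p$ with $\mathbb G(0)=0$ and $\mathbb E[(\mathbb G(u)-\mathbb G(u'))^2]=\mathbb E|x^T(u-u')|$. With $\pi=3.14\ldots$ in the definition of $\tau$, set
$$K=2\int_0^\infty\frac{|g'(z)|}{z}\,dz,\qquad \tau=\pi\sqrt{g(0)},\qquad Z(u)=\frac K2u^T\Sigma u+\tau\,\mathbb G(u).$$

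**Theorem 3.** *Under Assumptions 2 and 4, $\Pi_*$ is well defined with probability tending to 1 as $m\to\infty$, and there are statistics $\hat\beta_m$ such that:*

*(a) $m^{1/3}(\hat\beta_m-\beta_0)$ converges in distribution to the unique minimizer $V$ of $Z$, and $V$ has a Lebesgue density;*

*(b) for all $\epsilon>0$, $\Pi_*(\|\beta-\hat\beta_m\|>\epsilon m^{-1/3})\to0$ in probability;*

*(c) for any $x_0\ne0$ and any level in $(0,1)$, the equal-tailed credible interval for $x_0^T\beta$ under $\Pi_*$ contains $x_0^T\beta_0$ with probability tending to 0.*

By (b), the coordinatewise median of $\Pi_*$ can serve as $\hat\beta_m$. In the location model with $\mathcal N(0,\sigma_0^2)$ errors, $K=\sigma_0^{-2}$, and Brownian scaling shows that $V$ is distributed as $\sqrt{2\pi}\,\sigma_0\,\mathcal C$. Here $\mathcal C$ has Chernoff's distribution, that of the minimizer of $u^2$ plus a two-sided standard Brownian motion.

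## 4 Proof of Theorem 1

We first write the posterior in a form that isolates small $\nu$. We then split its integral into a main part and a remainder controlled by the tails of the prior. This splitting, and the set $S(\omega)$ below, are borrowed from Gagnon (2025). The new difficulty is that the main part has no integrable pointwise limit.

Here and in Appendices A, B and D, the positive constants $c,C$ may depend on the prior, the design and the non-outlying responses. They never depend on the outlying responses or on the parameters.

Put $s=\sigma\sqrt\nu$ and $D_i=(s^2+r_i^2)^{1/2}$. Then
$$\sigma^{-1}f_\nu(r_i/\sigma)=c_\nu T_i,\qquad T_i:=s^\nu/D_i^{1+\nu}\le1/D_i.$$
Let $Q$ be the measure given by the prior times the likelihood times $\prod_{i\in O}Y_i$. The posterior is $Q/Q(1)$, where $Q(1)$ is the total mass, and
$$Q=c_\nu^n\,e^{-\nu L}\,q_\nu(\beta,\sigma)\,d\beta\,d\sigma\,H(d\nu),\qquad q_\nu=\pi\prod_{i\in O^c}T_i\prod_{i\in O}Y_i^{1+\nu}T_i .$$

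Let $H_L$ be the probability measure obtained by normalizing the integrand of (3). Assumption 1 gives $A(L)\ge c_\epsilon e^{-\epsilon L}$ for every $\epsilon>0$. Consequently, as $L\to\infty$,
$$e^{-cL}=o(A(L))\ \text{ for every }c>0,\qquad H_L\Rightarrow\delta_0 .\tag{4}$$

Fix $\delta=\kappa/n\le1/2$ and a bounded continuous function $\psi(\beta,\sigma)$. Define
$$S(\omega)=\{\beta:|x_i^T\beta|\le\omega/2\text{ for all }i\in O\}.$$
Write $Q(\psi)/A(L)=I_1+I_2$, where $I_1$ is the contribution of $\{\beta\in S(\omega),\ \nu<\delta\}$.

**The remainder.** Lemma 1 gives $|I_2|\le C(\omega^{-2\kappa}+e^{-cL})/A(L)$. By (2), $\omega\ge e^{L/(nd)}$, so $I_2\to0$ by (4).

**The main part.** We have
$$I_1=\int_{(0,\delta)}(2c_\nu/\nu)^n\,G(\nu,\omega)\,H_L(d\nu),\qquad G(\nu,\omega)=\ell(\nu)^{-p}\int_{S(\omega)\times(0,\infty)}\psi\,q_\nu .$$
We claim that $G$ is bounded and tends to $W\Pi_*(\psi)$ as $(\nu,\omega)\to(0,\infty)$.

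For $i\in O$ and $\nu<\delta$,
$$|r_i|\ge Y_i/2\quad\Longrightarrow\quad Y_i^{1+\nu}T_i\le2^{1+\nu}s^\nu\le4(1+\sigma)^\nu.\tag{5}$$
Write $\Phi_J=\prod_{i\in J}(1+1/D_i)$. By (5) and Lemma 3(i), on $S(\omega)$,
$$q_\nu\le C(1+\sigma)^\kappa\,\pi\sum_{J\in\mathcal J}\Phi_J .\tag{6}$$
Lemma 2 now shows that $G$ is bounded. It also shows that the region $\max(\|\beta\|,\sigma,1/\sigma)>R$ contributes $O(R^{-\kappa/2})$ to $G$, uniformly in $\nu$ and $\omega$. It therefore suffices to find the limit when $\psi$ has compact support in $\mathbb R^p\times(0,\infty)$.

On that support, $s^\nu\to1$ uniformly. For non-outliers, $s\le D_i\le C$, so $(s/D_i)^\nu\to1$ uniformly. For outliers, $D_i/Y_i\to1$ uniformly. Hence
$$q_\nu=(1+o(1))\,\pi\prod_{i\in O^c}D_i^{-1}.$$
For each $\sigma$, we have $2\log(1/s)\sim\ell(\nu)$. By Lemma 3(ii), the integral over $\beta$, divided by $\ell(\nu)^p$, thus tends to $\sum_Jv_J\psi(\beta_J,\sigma)\pi(\beta_J,\sigma)$. By Lemma 3(i), this ratio is bounded uniformly for $\sigma$ in a compact set. Dominated convergence in $\sigma$ proves the claim.

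**Conclusion.** By the claim and (4), $Q(\psi)/A(L)\to W\Pi_*(\psi)$. Taking $\psi=1$ gives (a), and dividing by that case gives the convergence of $(\beta,\sigma)$ in (b).

With $\psi=1$, the integrand of $I_1$ is bounded and tends to $W$ in $H_L$-probability. The posterior of $\nu$ is therefore at total variation distance $o(1)$ from $H_L$, which completes (b).

For (c), substitute $u=L\nu$ in (3). Near $\nu=0$ we have $h(\nu)\le2h_0\nu^{\gamma-1}$ and $\ell(u/L)/\log L\le1+|\log u|$, while the rest of the integral is exponentially small. Dominated convergence and Scheffé's lemma give both statements. ∎

## 5 Conclusion

A distant outlier selects the smallest degrees of freedom that the prior allows. When the lower endpoint $\nu_0$ of the prior is positive, Appendix D shows that the posterior withstands any proportion of outliers below $1/(1+\nu_0)$, at arbitrary relative magnitudes. This guarantee improves as $\nu_0$ decreases, but at $\nu_0=0$ the breakdown point falls to $3/n$ and the limit becomes discrete. Convergence along paths of comparable magnitudes, even for arbitrarily many outliers, thus does not imply a high breakdown point.

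Appendix D also shows that giving each observation its own degrees of freedom yields whole robustness. We have not treated improper priors, or priors under which $\sigma$ and $\nu$ are dependent.

## Appendix A. Three lemmas

**Lemma 1.** *Under Assumption 2, for all outlying responses and all $R\ge1$,*
$$Q(1)\le C,\qquad Q(\|\beta\|>R\text{ or }\sigma>R)\le CR^{-2\kappa},\qquad Q(\nu\ge\delta)\le Ce^{-\delta L/(2n)}.$$

*Proof.* By Proposition 1, a non-outlier contributes a factor of at most $1/\sigma\le\rho$ to $Q$. Since $Y_i\le|r_i|+C\langle\beta\rangle$, an outlier contributes $Y_i\sigma^{-1}f_\nu(r_i/\sigma)\le C\rho$. Thus $Q\le C\rho^n\pi\otimes H$, which gives the first two bounds.

For the third, let $Y=Y_j\ge e^{L/n}$ be the largest of the $Y_i$, $i\in O$. By the first bound, we may assume that $Y$ is large. The region where $\|\beta\|$ or $\sigma$ exceeds $\sqrt Y$ has mass at most $CY^{-\kappa}$. Elsewhere, $|r_j|\ge Y/2$ and $z:=|r_j|/\sigma\ge\sqrt Y/2$. For $\nu\ge\delta$, Proposition 1 with $\alpha=\delta$ then bounds the factor of index $j$ by $2zf_\nu(z)\le CY^{-\delta/2}$. ∎

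**Lemma 2.** *Let Assumption 2 hold, let $N\ge0$, and let $J\subseteq\{1,\dots,n\}$ be a $p$-subset with $X_J$ invertible. Put $E_R=\{\max(\|\beta\|,\sigma,1/\sigma)>R\}$. For all $R\ge0$ and $\nu\le1/2$,*
$$\int_{E_R}\rho^N(1+\sigma)^\kappa\,\pi\,\Phi_J\,d\beta\,d\sigma\le C(1+R)^{-\kappa/2}\ell(\nu)^p,$$
*where $C$ does not depend on $y_J$.*

*Proof.* On $E_R$ we have $\rho\langle\beta\rangle(1+\sigma)\ge1+R$. With $t=X_J\beta$, Assumption 2 therefore bounds the integrand by
$$C(1+R)^{-\kappa/2}(1+1/\sigma)^{-p}(1+\sigma)^{-1-\kappa/2}\prod_{i\in J}\frac{1+(s^2+(y_i-t_i)^2)^{-1/2}}{(1+|t_i|)^{1+\kappa/p}}.$$
Splitting at $|y_i-t_i|=1$, the integral of each factor over $t_i$ is at most $C+2\operatorname{arsinh}(1/s)\le C(1+1/\sigma)\ell(\nu)$. The remaining integral over $\sigma$ is finite. ∎

**Lemma 3.** *Under Assumption 3:*

*(i) $\prod_{i\in O^c}D_i^{-1}\le C\sum_{J\in\mathcal J}\Phi_J$;*

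*(ii) for continuous compactly supported $\psi$ on $\mathbb R^p$, as $s\to0$,*
$$(2\log(1/s))^{-p}\int\psi(\beta)\prod_{i\in O^c}D_i^{-1}\,d\beta\to\sum_{J\in\mathcal J}v_J\psi(\beta_J).$$

*Proof.* (i) If $I\subseteq O^c$ indexes a dependent family, then $y_I$ is outside the column space of $X_I$, so $\inf_\beta\max_{i\in I}|r_i|>0$. Hence there is $\eta>0$ such that, for every $\beta$, the set $\{i\in O^c:|r_i|<\eta\}$ indexes an independent family. That set is contained in some $J\in\mathcal J$, and each factor outside $J$ is at most $1/\eta$.

(ii) By a partition of unity, we may suppose that $\psi$ is supported near a point $\beta'$, and that the only residuals vanishing somewhere on its support are those in $I=\{i\in O^c:r_i(\beta')=0\}$. Choose $J\in\mathcal J$ containing $I$ and use $(r_i)_{i\in J}$ as coordinates, with Jacobian $|\det X_J|^{-1}$. On any interval $[-R,R]$,
$$\frac{dr}{2\log(1/s)\sqrt{s^2+r^2}}\Rightarrow\delta_0.$$
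If $I=J$, the limit is thus $v_J\psi(\beta_J)$, and the support contains no other elemental fit. If $|I|<p$, the integral is $O(\log^{|I|}(1/s))$, and the support contains no elemental fit. ∎

## Appendix B. Proof of Theorem 2

**Result (a).** We may take $O=\{1,2\}$ and $Y_1\ge Y_2$. Assumption 3 holds.

We first bound $Q(1)$ from below. Fix $J\in\mathcal J$ and $\nu<\delta$. On the set where $\sigma\in[1,2]$ and $|r_i|\le1$ for all $i\in J$, we have $s^\nu\ge c$, $D_i\le C$ for non-outliers, and $D_i\le CY_i$ for outliers. On this set $q_\nu\ge c\prod_{i\in J}D_i^{-1}$, and so $\int q_\nu\ge c\,\ell(\nu)^p$. Since $H_L((0,\delta))$ is positive and non-decreasing in $L\ge0$,
$$Q(1)\ge cA(L).\tag{7}$$

It suffices to show that every sequence of replacements has a subsequence with tight posteriors. If $L$ is bounded along a subsequence, this follows from (7) and Lemma 1. Suppose then that $L\to\infty$. As $Y_1\ge e^{L/2}$, Lemma 1, (4) and (7) show that the events $\{\nu\ge\delta\}$ and $\{|x_1^T\beta|>Y_1/2\}$ have vanishing posterior probability. We work outside these events, so that (5) applies to index 1.

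If $|r_2|\ge Y_2/2$, then (5) also applies to index 2, and (6) holds. Otherwise $Y_2\le C\langle\beta\rangle$, and $\langle\beta\rangle\le\rho\sigma$ gives
$$Y_2^{1+\nu}T_2\le C\rho(1+\sigma)^\nu\langle\beta\rangle/D_2 .$$
Because any $p$ design vectors are independent, at most $p-1$ of them satisfy $|x_i^T\beta|<c\|\beta\|$, for a suitable $c$. For $\|\beta\|$ above a constant $R_0$, there is therefore a set $I$ of $p-1$ non-outliers such that every other non-outlier has $D_i\ge c\langle\beta\rangle$. There is at least one such other non-outlier, since $m\ge p$. It follows that
$$\frac{\langle\beta\rangle}{D_2}\prod_{i\in O^c}D_i^{-1}\le C\,\Phi_{I\cup\{2\}}.$$

In both cases, $q_\nu\le C\rho(1+\sigma)^\kappa\pi\sum_J\Phi_J$ for $\|\beta\|>R_0$, the sum being over the $p$-subsets of $\{2,\dots,n\}$. The constant in Lemma 2 does not depend on $y_2$. By that lemma and (7), the limit superior of the posterior probability of $\{\|\beta\|>R\}$ is at most $CR^{-\kappa/2}$ for $R\ge R_0$. This proves tightness.

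**Result (b).** Let $I=\{4,\dots,p+2\}$, which is empty if $p=1$. Let $\beta(t)$ be the solution of $x_1^T\beta=t$ and $r_i(\beta)=0$, $i\in I$, and put $t'=x_2^T\beta(t)$. Since $x_2$ and the $x_i$, $i\in I$, form a basis, $t'$ is a non-constant affine function of $t$. Exclude the finitely many $t$ for which $t'=x_2^T\beta_J$ for some $p$-subset $J$ of $\{4,\dots,n\}$.

Set $y_1=t$, $y_2=t'$, $y_3=\omega$ and $O=\{3\}$. Fix $\epsilon>0$ and let $F=\{\beta:|r_1|\ge\epsilon\}$. By the hypothesis on the data and the choice of $t$, no $\beta\in F$ fits $p+1$ points of $O^c$. The largest of any $p+1$ given absolute residuals is continuous and coercive, so it is bounded away from 0 on the closed set $F$. The bound of Lemma 3(i) thus holds on $F$, and (6) holds on $F\cap S(\omega)$. Lemmas 1 and 2, with (4), give $Q(F)\le CA(L)$.

On the other hand, $\beta(t)$ fits $p+1$ points. If $\nu<\delta$, $\sigma\in[1,2]$ and $\|\beta-\beta(t)\|\le\sqrt\nu$, these points have $T_i\ge c\nu^{-1/2}$, and all other factors of $q_\nu$ are at least $c$. This region has volume $c\nu^{p/2}$, so $\int q_\nu\ge c\nu^{-1/2}$. By (4),
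$$\frac{Q(1)}{A(L)}\ge c\int_{(0,\delta)}\nu^{-1/2}\ell(\nu)^{-p}\,H_L(d\nu)\to\infty.$$
Hence $Q(F)/Q(1)\to0$. ∎

## Appendix C. Proof of Theorem 3

Index the non-outliers by $1,\dots,m$. Constants now depend only on the prior and on the data-generating distribution. The design has full rank with probability tending to 1, and on that event Assumption 3 holds almost surely. Put $t_J=\beta_J-\beta_0$ and
$$\lambda_m(r)=\log(|r|+1/m),\qquad F_m(t)=\sum_{i=1}^m\big[\lambda_m(e_i-x_i^Tt)-\lambda_m(e_i)\big].$$
With a full-rank design, $F_m$ is coercive. It is also strictly concave on each closed cell of the arrangement of hyperplanes $\{t:x_i^Tt=e_i\}$. Its minimum is therefore attained at a vertex $t_{\hat J}$ of a cell, with $\hat J\in\mathcal J$. We take $\hat\beta_m=\beta_{\hat J}$.

**Step 1: the mean of $F_m$.** Let $U(z)=\mathbb E\log|e-z|-\mathbb E\log|e|$. Writing $g(z)=\int_{|z|}^\infty|g'(a)|\,da$ and applying Fubini's theorem,
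$$U(z)=\int_0^{|z|}\int_0^\infty|g'(a)|\log\frac{a+w}{|a-w|}\,da\,dw.$$
The inner integral is positive, and its part over $a\le2w$ is $O(w^2)$. For $a>2w$, the logarithm divided by $w$ is at most $4/a$ and tends to $2/a$ as $w\to0$. Thus $U(z)\sim Kz^2/2$ as $z\to0$. For $\bar U(t)=\mathbb E\,U(x^Tt)$ we obtain, with some $c_0>0$,
$$\bar U(t)=\tfrac K2t^T\Sigma t+o(\|t\|^2),\qquad \bar U(t)\ge c_0\|t\|^2\ \text{ for }\|t\|\le1.$$
Since $g$ is bounded and $\sqrt{1+w}-1\le\min(w,\sqrt w)$,
$$\sup_z\ \mathbb E\Big[\Big(1+\frac1{m|e-z|}\Big)^{1/2}\Big]\le1+\frac{C\log m}m.\tag{8}$$
Using $\log w\le2(\sqrt w-1)$, we deduce that $\mathbb EF_m(t)=m\bar U(t)+O(\log m)$, uniformly in $t$.

**Step 2: the fluctuations.** Let $\Lambda(z)=\log|1-1/z|$. The set $\{|\Lambda|>w\}$ consists of two intervals, each of length $1/\sinh w$. Hence, for $j\ge2$,
$$\int|\Lambda|^j=4\,j!\sum_{l\text{ odd}}l^{-j},\qquad\text{and in particular}\quad\int\Lambda^2=\pi^2.$$
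The increment $\Delta=\lambda_m(e-x^Tt)-\lambda_m(e-x^Tt')$ is no larger in absolute value than the same increment with $\log|\cdot|$ in place of $\lambda_m$. An affine change of variable therefore gives
$$\mathbb E|\Delta|^j\le C\,j!\,\|t-t'\|,\qquad j\ge2.\tag{9}$$

Let $\tilde F_m=F_m-\mathbb EF_m$. We apply Bernstein's maximal inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.10 and 2.2.11). By (9), the expected maximum of $k$ absolute increments of $\tilde F_m$, each over a distance of at most $r$, is at most $C(\sqrt{mr\log 2k}+\log 2k)$.

Let $0<r\le2$ and $1/m\le\epsilon\le1$. The ball of radius $r$ has nets of mesh $2^{-j}\epsilon r$ and size at most $(3\cdot2^j/\epsilon)^p$. As $\tilde F_m$ is $Cm^2$-Lipschitz, chaining over these nets may stop at mesh $m^{-2}$, after $O(\log m)$ levels. Summing over the levels gives
$$\mathbb E\sup_{\substack{\|t\|,\|t'\|\le r\\ \|t-t'\|\le\epsilon r}}|\tilde F_m(t)-\tilde F_m(t')|\le C\Big(\sqrt{mr\epsilon\log(2/\epsilon)}+\log^2m\Big).\tag{10}$$

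**Step 3: the local limit.** Let $Z_m(u)=m^{-1/3}F_m(m^{-1/3}u)$. By Step 1, its mean converges locally uniformly to $Ku^T\Sigma u/2$. For $t=m^{-1/3}u$ and $t'=m^{-1/3}u'$, we have $\mathbb E\Delta=O(m^{-2/3})$ and, by dominated convergence,
$$m^{1/3}\mathbb E\Delta^2=\mathbb E\int\log^2\frac{|z-x^Tu|+m^{-2/3}}{|z-x^Tu'|+m^{-2/3}}\,g(m^{-1/3}z)\,dz\to\tau^2\,\mathbb E|x^T(u-u')|.$$
This is the limiting variance of $Z_m(u)-Z_m(u')$. Lyapunov's condition follows from (9) with $j=3$, and asymptotic equicontinuity follows from (10). Thus $Z_m\Rightarrow Z$ for the topology of locally uniform convergence.

**Step 4: localization.** We show that
$$\lim_{R\to\infty}\limsup_{m\to\infty}\mathbb P\big(\exists J:\ \|t_J\|>Rm^{-1/3},\ F_m(t_J)\le m^{1/3}\big)=0.\tag{11}$$
Consider the part of the shell $2^{j-1}<m^{1/3}\|t\|\le2^j$ lying in the unit ball. On it, $\mathbb EF_m\ge c_04^{j-1}m^{1/3}-C\log m$, while (10) gives $\mathbb E\sup|\tilde F_m|\le C2^{j/2}m^{1/3}$. For large $j$, Markov's inequality bounds the contribution of this shell to (11) by $C2^{-3j/2}$, which is summable.

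It remains to treat $\|t_J\|>1$. Condition on the data in $J$ and put $u=t_J/\|t_J\|$. By symmetry and unimodality, for $i\notin J$, the variable $\log|r_i(\beta_J)|-\mathbb E\log|e|$ is stochastically larger than
$$\xi=\log|e-x^Tu|-\mathbb E\log|e|.$$
Uniformly in $u$, we have $\mathbb E\xi\ge c_0$ and $\mathbb E[\xi^2\exp(\max(-\xi,0)/2)]\le C$. Taylor's formula then gives $\mathbb E\exp(-\theta\xi)\le\exp(-3\theta c_0/4)$ for a small fixed $\theta>0$. Outside an event of probability at most $\exp(-cm)$, it follows that
$$\sum_{i\notin J}\log|r_i(\beta_J)|\ge(m-p)\big(\mathbb E\log|e|+c_0/2\big).$$
There are at most $m^p$ sets $J$. Moreover, $\lambda_m(0)=-\log m$, and $\sum_i\lambda_m(e_i)=m\,\mathbb E\log|e|+o_P(m)$ by (8) and the law of large numbers. With probability tending to 1, we thus have $F_m(t_J)\ge c_0m/3$ whenever $\|t_J\|>1$. This proves (11).

**Step 5: the posterior weights.** The mass that $\Pi_*$ gives to $\beta_J$ is proportional to $a_J\exp(-F_m(t_J))$, where
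$$a_J=\frac{\pi(\beta_J)}{|\det X_J|}\prod_{i\notin J}\Big(1+\frac1{m|r_i(\beta_J)|}\Big).$$
We set $a_J=0$ if $X_J$ is singular. Given $X_J$, the change of variables $y_J=X_J\beta$ shows that the first factor has expectation at most $g(0)^p$. Given the data in $J$, (8) shows that the square root of the product has expectation at most $m^C$. Hence $\mathbb E\sum_J\sqrt{a_J}\le Cm^{p+C}$, and so $\sum_Ja_J\le m^{C'}$ with probability tending to 1, for some $C'$.

Since $\min F_m\le F_m(0)=0$, (11) gives $t_{\hat J}\to0$ in probability. Thus $a_{\hat J}\ge c$ with probability tending to 1. Define
$$\mathcal N_m=\{m^{1/3}t_J:\ F_m(t_J)\le\min F_m+\log^2m\}.$$
With probability tending to 1,
$$\Pi_*\big(m^{1/3}(\beta-\beta_0)\notin\mathcal N_m\big)\le Cm^{C'}\exp(-\log^2m)\to0.\tag{12}$$

**Step 6: convergence.** We use Lemmas 2.5 and 2.6 of Kim and Pollard (1990). They show that a continuous Gaussian process on $\mathbb R^p$ almost surely tends to infinity and has a unique minimizer if its mean is a positive definite quadratic form, its covariance is homogeneous of degree one and its increments have positive variance. The process $Z$ satisfies these conditions.

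By (11), $\mathcal N_m$ lies in a ball of radius $O_P(1)$ about the origin. Each of its points minimizes $Z_m$ up to $m^{-1/3}\log^2m$. Near-minimizers of uniformly convergent functions on a compact set approach the minimizer of the limit when that minimizer is unique. Step 3 and Skorokhod's representation therefore give $m^{1/3}t_{\hat J}\Rightarrow V$ and $\operatorname{diam}\mathcal N_m\to0$ in probability. Together with (12), this proves (b) and the convergence in (a).

**Step 7: the density of $V$.** The use of a Cameron–Martin shift here follows an idea of Cattaneo et al. (2025). For $\|w\|\le1$, the minimizer of $Z(u)-Kw^T\Sigma u$ is distributed as $V+w$, because $\mathbb G$ has stationary increments. Represent
$$\mathbb G(u)=\int\big[\mathbf 1(z\le x^Tu)-\mathbf 1(z\le0)\big]\,\mathbb W(dx,dz),$$
where $\mathbb W$ is white noise based on the product of the law of $x$ and Lebesgue measure.

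Shifting $\mathbb W$ by the function $-(K/\tau)\,x^Tw\,\mathbf 1(|z|\le R\sup\|x\|)$ subtracts $Kw^T\Sigma u$ from $Z(u)$ on the ball $\|u\|\le R$. The $L^2$ norm of this shift tends to 0 with $w$. By the Cameron–Martin formula, so does the total variation distance between the laws of the two processes on the ball. Hence
$$\limsup_{w\to0}d_{\rm TV}(V+w,V)\le2\,\mathbb P(\|V\|>R-1)$$
for every $R$, and the left side is 0. The law of $V$ is thus the total variation limit of its convolutions with mollifiers, so it is absolutely continuous. This completes (a).

By (b), both endpoints of the credible interval equal $x_0^T\hat\beta_m+o_P(m^{-1/3})$. Since $\mathbb P(x_0^TV=0)=0$, Result (c) follows. ∎

## Appendix D. Alternatives to Assumption 1

The first alternative is to bound $\nu$ away from zero. Neither Assumption 3 nor the growth condition in (2) is then needed.

**Proposition 3.** *Let Assumption 2 hold, let $\nu_0=\inf\operatorname{supp}H>0$, and suppose that $m>\nu_0|O|$. The posteriors of $(\beta,\sigma)$ form a tight family as the outlying responses range over $\mathbb R^{|O|}$. As $\min_{i\in O}|y_i|\to\infty$, they converge in total variation to the distribution with density proportional to*
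$$\pi(\beta,\sigma)\,\sigma^{\nu_0|O|}\prod_{i\in O^c}\sigma^{-1}f_{\nu_0}(r_i/\sigma).$$

*Proof.* Put $\nu_1=m/|O|>\nu_0$ and $\bar\nu=\min(\nu,\nu_1)$. Proposition 1 gives $f_\nu(z)\le C(1+|z|)^{-1-\bar\nu}$. Since $Y_i/\sigma\le C\rho(1+|r_i|/\sigma)$,
$$Y_i^{1+\bar\nu}\sigma^{-1}f_\nu(r_i/\sigma)\le C\rho^{1+\nu_1}\sigma^{\bar\nu}.$$
Also, $\sigma^{\bar\nu|O|-m}\le\rho^m$. Hence $Q=e^{-\bar\nu L}\tilde q_\nu\,d\beta\,d\sigma\,H(d\nu)$, with $\tilde q_\nu\le C\rho^N\pi$ for some $N$. Restricting to a compact set shows that $\int\tilde q_\nu\ge c$ for $\nu\in[\nu_0,\nu_1]$.

The probability measure $\tilde H_L\propto e^{-\bar\nu L}H$ gives this interval a mass of at least $H([\nu_0,\nu_1])>0$. The posterior density of $(\beta,\sigma)$ is therefore at most $C\rho^N\pi$, which proves tightness. In the limit, $\tilde H_L\Rightarrow\delta_{\nu_0}$, and $\tilde q_\nu$ converges pointwise to a positive multiple of the stated density as $(\nu,\omega)\to(\nu_0,\infty)$. Dominated convergence concludes the proof. ∎

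The second alternative is to draw separate degrees of freedom $\nu_1,\dots,\nu_n$ independently from $H$. The errors are then independent with density $f=\int f_\nu\,H(d\nu)$, a construction similar in spirit to the hierarchical mixture of Hamura et al. (2022).

**Proposition 4.** *If (1) holds, then $f(z)\sim\frac12h_0\Gamma(\gamma+1)\,|z|^{-1}(\log|z|)^{-\gamma-1}$ as $|z|\to\infty$.*

*Proof.* As $\nu\to0$, we have $|z|f_\nu(z)=(1+o(1))(\nu/2)e^{-\nu\log|z|}$, uniformly in $|z|\ge1$. By Proposition 1, the range $\nu\ge\epsilon$ contributes $O(|z|^{-\epsilon})$ to $|z|f(z)$. Integrate over $(0,\epsilon)$ using (1), let $|z|\to\infty$, and then let $\epsilon\to0$. ∎

The density $f$ is thus positive, bounded, symmetric, non-increasing in $|z|$ and log-regularly varying. For such a density, Theorem 1 of Gagnon (2025) states that, under the conjugate prior, along the paths $|y_i|=a_i+b_i\omega$ and with $m\ge|O|$, the posterior converges to the one based on the non-outliers alone. The same prior $H$ therefore gives whole robustness when each observation has its own degrees of freedom, and the discrete limit of Theorem 1 when they are shared.
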